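# Robust Model Selection of Non-Gaussian Graphical Models: Gaussian Vertices Are the Only Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent measurement noise of unknown strength hides much of the graph of a Gaussian graphical model. Existing guarantees recover a tree up to exchanges of leaves with their neighbors, and a general graph up to its block structure. They say nothing about the edges inside a block.

We show that this ambiguity comes from Gaussianity. We keep the pairwise interactions of the Gaussian model and allow arbitrary unknown vertex potentials and additive noise of arbitrary unknown law. Among sub-Gaussian models without isolated vertices, the interaction matrix is identifiable if and only if no vertex is conditionally Gaussian. For polynomial potentials of bounded degree at least four, we give a polynomial-time algorithm that recovers the entire graph on $p$ vertices from $O(\log p)$ noisy samples. Its sample size is polynomial in the noise level, the total interaction at a vertex, and the inverse edge strength. It needs no faithfulness, no correlation decay, and no restriction on the graph.

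## 1 Introduction

A graphical model records which variables of a large system interact directly, and model selection is the task of learning this graph from data. In practice each variable is measured by its own imperfect sensor, whose error distribution is seldom known. Learning the graph under such errors is called *robust model selection*.

Katiyar, Hoffmann and Caramanis [1] showed that a Gaussian tree can then be recovered only up to exchanging leaves with their neighbors. Zahin, Anguluri, Sankar, Kosut and Dasarathy [2] considered Gaussian models on general graphs. They exhibit confounding models that differ inside the biconnected components, and under faithfulness assumptions they recover the tree formed by these components. For a lattice this tree is a single node. Their sample bound also depends on the smallest correlation in the model, which can be exponentially small in the diameter. Non-Gaussian models and the removal of this dependence are the first two future directions they list.

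We ask for which models the *whole* graph survives unknown noise. We answer this for Besag's auto-models [3], in which the interactions are bilinear, as in the Gaussian case, and the vertex potentials are arbitrary. Our contributions are as follows.

- We characterize identifiability (Theorem 2.3). The interactions are identifiable exactly when no vertex is conditionally Gaussian. If some vertices are, the ambiguity stays within distance two of them. The potentials and noise laws are nonparametric, and the noise need not have any moments.
- For polynomial potentials, we show that a fixed number of orders of observed cumulants determines the low-order noise cumulants at a vertex, with polynomial stability (Theorem 3.1). A commutator identity eliminates the unknown graph and the unknown noise at all other vertices. The number of orders needed therefore depends neither on $p$ nor on the vertex degrees.
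- We give an algorithm, **CuSP** (Cumulant Stein Programs), that estimates every interaction to accuracy $\varepsilon$ in polynomial time from $\mathrm{poly}(1/\varepsilon)\log p$ samples (Theorem 4.1). It treats leaves, triangles and dense blocks alike.

### 1.1 Related Work

Robust model selection for trees was extended to Ising and other models in [4, 5], where the leaf ambiguity persists. On general graphs, exact recovery has been obtained when the noise is sufficiently small [6] or its parameters are essentially known [7, 8]. Without noise, auto-models are studied as exponential family graphical models in [9], and with unknown potentials in [10]. Continuous pairwise models are learned in [11, 12]. The last step of our algorithm is a form of score matching [13].

That non-Gaussianity helps against measurement error goes back to Geary [14] and Reiersøl [15]. See [16] for nonlinear regression and [17] for linear causal models. These results rest on structural equations with independent errors, which an undirected model does not provide.

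The closest result is the deconvolution theorem of Gassiat, Le Corff and Lehéricy [18]. It identifies a multivariate signal under unknown noise when the signal satisfies a dependence condition and its Laplace transform has order less than two. Step 1 of our identifiability proof is their argument. That step alone distinguishes two models whose potentials both grow like a power greater than two. The remaining steps settle the critical order two, which contains the Gaussian models and their bounded perturbations. Their argument also uses the transform on the whole complex plane. It does not provide the finite set of moment equations on which our algorithm rests.

We borrow three further ideas. Characterizing a Gaussian by the absence of complex zeros is the idea behind Hudson's theorem [19]. Transferring operators from one variable to another is familiar from the bispectral problem [20]. The positivity of the determinant in Lemma A.2 is known from the two-matrix model [21], and we need a quantitative form of it.

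## 2 Preliminaries and Problem Statement

**Graph theory.** Graphs are undirected, with vertex set $[p]=\{1,\dots,p\}$ and $p\ge2$. We write $N(v)$ for the neighbors of $v$ and $N[v]=N(v)\cup\{v\}$. The vector $x_{-v}$ is $x$ with coordinate $v$ removed, and $e_v$ is the $v$th unit vector.

**Auto-models.** Let $J$ be a symmetric matrix with zero diagonal and let $\psi_1,\dots,\psi_p\ge0$ be measurable functions. An *auto-model* is a random vector $X$ with density

$$\pi(x)\ \propto\ \exp\Big(\sum_{i<j}J_{ij}x_ix_j\Big)\prod_{i=1}^p\psi_i(x_i).$$

Throughout, auto-models are assumed to be sub-Gaussian: $\mathbb E e^{c|X|^2}<\infty$ for some $c>0$. The conditional independence graph $G$ has an edge $\{i,j\}$ exactly when $J_{ij}\ne0$. We write $M(h)=\mathbb Ee^{h\cdot X}$.

When a vertex $v$ is fixed, $\theta$ denotes the $v$th row of $J$, and $\Theta_v=\theta\cdot X$. Given $X_{-v}$, the variable $X_v$ has density proportional to $\psi_v(x)e^{x\Theta_v}$.

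**Definition 2.1 (Gaussian vertex).** The vertex $v$ is *Gaussian* if this conditional law is Gaussian. Equivalently, $\psi_v$ is almost everywhere the exponential of a quadratic polynomial.

Gaussian graphical models are the auto-models in which every vertex is Gaussian.

### 2.1 The Robust Model Selection Problem

We observe independent copies of $Y=X+Z$. The *noise* $Z$ is independent of $X$ and has independent coordinates. Their laws are unknown, may differ, and may be degenerate. The functions $\psi_i$ are also unknown. The goal is to recover $J$, and hence $G$.

**Definition 2.2 (Confusable models).** Auto-models $X$ and $\tilde X$ are *confusable* if $X+Z$ and $\tilde X+\tilde Z$ have the same law for some noises $Z$ and $\tilde Z$. The matrix $J$ is *identifiable* if $\tilde J=J$ for every auto-model confusable with $X$.

No sparsity or non-Gaussianity is required of the competing model $\tilde X$.

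### 2.2 An Identifiability Result

**Theorem 2.3 (Identifiability).** *Let $X$ be an auto-model without isolated vertices. Then $J$ is identifiable if and only if $X$ has no Gaussian vertex. More precisely, the following statements hold.*

*(a) If $\tilde X$ is confusable with $X$, there are $c,\Delta\in\mathbb R^p$ such that*
$$\tilde M(h)=M(h)\exp\Big(c\cdot h+\tfrac12\sum_i\Delta_ih_i^2\Big).\tag{1}$$
*Moreover, $\Delta_v=0$ unless $N[v]$ contains a Gaussian vertex of $X$.*

*(b) If $\tilde X$ is confusable with $X$ and no Gaussian vertex of $X$ lies within distance two of $v$ in $G$, then $\tilde J_{vj}=J_{vj}$ for all $j$.*

*(c) If $v$ is Gaussian with conditional variance $1/k$, then for every $\delta>0$ there is a confusable model with*
$$\tilde J_{vj}=\frac{J_{vj}}{1+k\delta},\qquad \tilde J_{ij}=J_{ij}+\frac{\delta\,J_{iv}J_{vj}}{1+k\delta}\qquad(i,j,v\text{ distinct}).$$

The proof is in Appendix C. Without Gaussian vertices, part (a) determines the whole law of $X$ up to translation. Part (c) is the Sherman–Morrison fill-in described in [2].

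The distance in (b) is sharp. Suppose a Gaussian leaf $\ell$ is attached to $u$, so that $X_\ell=\beta X_u+W$ with $W$ an independent Gaussian. Put $\tilde X_\ell=\beta X_u$ and $\tilde X_u=X_u+\tilde W$, with $\tilde W$ another independent Gaussian. This confusable auto-model exchanges $\ell$ and $u$, and so changes the neighborhood of every other neighbor of $u$.

### 2.3 The Robust Model Selection Algorithm

For the algorithm we take polynomial potentials. Fix an even integer $r\ge4$ and a number $\Lambda\ge2$.

**Assumption 2.4.** For every vertex $i$:

1. $\psi_i=e^{-U_i}$, where $U_i$ is a polynomial of even degree between $4$ and $r$. The coefficients of $f_i=U_i'$ are at most $\Lambda$ in absolute value, and the leading one is at least $1/\Lambda$.
2. $\sum_j|J_{ij}|\le\Lambda$.
3. $\mathbb EZ_i=0$ and $\mathbb E|Z_i|^{2L}\le\Lambda^{2L}$.

Here $L=K+r$, where $K\ge r$ is an integer that depends only on $r$ and is fixed in Appendix A.2.

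The case $r=4$ contains the $\phi^4$ models. Since $\Lambda$ is arbitrary, strong interactions, multimodal laws and large noise are all allowed.

**Fact 1 (Stein identity).** *Put $S_v=f_v(X_v)-\Theta_v$. If $\varphi$ is a polynomial or a Lipschitz function, integration by parts gives*
$$\mathbb E[S_v\,\varphi(X)]=\mathbb E[\partial_v\varphi(X)].\tag{2}$$
*In particular, as formal power series in $h$,*
$$\big(f_v(\partial_v)-h_v-\theta\cdot\nabla\big)M=0.\tag{3}$$

Let $\kappa_{i,k}$ be the $k$th cumulant of $Z_i$, and put $\kappa_i(s)=\sum_{k=2}^L\kappa_{i,k}s^k/k!$. Let $\Phi$ be the formal cumulant generating function of $Y$, truncated at degree $L$. Up to that degree,

$$\Phi(h)=\log M(h)+\sum_i\kappa_i(h_i).\tag{4}$$

**Definition 2.5 (Candidates and residuals).** A *candidate* at $v$ is a triple $(\nu,g,w)$ of the following form.

- $\nu(s)=\sum_{k=2}^L\nu_ks^k/k!$, with $|\nu_k|\le(k\Lambda)^k$.
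- $g$ is a polynomial of degree between $3$ and $r-1$ that obeys the coefficient bounds imposed on $f_v$.
- $w\in\mathbb R^p$, with $w_v=0$ and $\|w\|_1\le\Lambda$.

With $F=\Phi-\nu(h_v)$, define

$$\rho=\partial_v\Big[e^{-F}\big(g(\partial_v)-h_v-w\cdot\nabla\big)e^{F}\Big],\qquad \operatorname{res}_v(\Phi;\nu,g,w)=\max_{|\beta|\le K}|\partial^\beta\rho(0)|.$$

The numbers $\partial^\beta\rho(0)$ involve only cumulants of order at most $L$, and they are affine in $(g,w)$. The noise at the other vertices adds to the square bracket a term that does not depend on $h_v$. The outer derivative removes it, so each vertex can be treated separately.

### 2.4 The CuSP Algorithm

Given a target accuracy $\varepsilon\in(0,1)$, set $\alpha=(\varepsilon/\Lambda)^{C_1}$ and $\eta=\alpha^{C_2}$. The constants $C_1,C_2$ are large and depend only on $r$.

**Step 1: Estimating cumulants.** Estimate all moments of $Y$ of order at most $L$ by the median of means. Convert them to cumulants to obtain $\hat\Phi$.

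**Step 2: Learning the noise.** For each $v$, go through all $\nu$ as in Definition 2.5 with every $\nu_k\in\eta^2\mathbb Z$. *Accept* $\nu$ if some candidate $(\nu,g,w)$ has $\operatorname{res}_v(\hat\Phi;\nu,g,w)\le\eta$. For each degree of $g$, this is a linear program. Let $\hat\kappa_v$ be any accepted $\nu$. Call $v$ *weak* if two accepted polynomials differ by more than $\alpha$ in some $\nu_k$ with $k\le2r$.

**Step 3: Learning the interactions.** Let $\hat{\mathbb E}$ denote moments computed from the cumulant generating function $\hat\Phi-\sum_i\hat\kappa_i(h_i)$. If $v$ is weak, set the $v$th row of $\hat J$ to zero. Otherwise solve the linear program

$$\min_{g,w}\ \max_{\varphi}\ \Big|\hat{\mathbb E}\big[(g(X_v)-w\cdot X)\varphi(X)-\partial_v\varphi(X)\big]\Big|,\tag{5}$$

where $\varphi$ ranges over $1,x_v,\dots,x_v^{r-1}$ and $x_j$ for $j\ne v$. The polynomial $g$ has degree less than $r$ and coefficients in $[-\Lambda,\Lambda]$. The vector $w$ satisfies $w_v=0$, $\|w\|_1\le\Lambda$, and $|w_j|\le\alpha$ for weak $j$. The minimizing $w$ is the $v$th row of $\hat J$.

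## 3 Performance Analysis in the Population Setting

The next theorem says that a candidate with a small residual has nearly the right noise cumulants, whatever neighborhood it proposes.

**Theorem 3.1.** *Under Assumption 2.4, the triple $(\kappa_v,f_v,\theta)$ is a candidate with residual zero. Conversely, let $0<\alpha\le1/\Lambda$ and $0\le\eta\le1$, and suppose that $\max_j|J_{vj}|\ge\alpha$. Then every candidate with $\operatorname{res}_v(\Phi;\nu,g,w)\le\eta$ satisfies*
$$|\nu_k-\kappa_{v,k}|\le\alpha^{-C}\eta^{1/C}\qquad(2\le k\le2r),$$
*where $C$ depends only on $r$.*

**Proof Outline.** Suppose the residual vanishes to all orders. Put $\gamma=\kappa_v'-\nu'$ and $H(s,t,u)=M(se_v+t\theta+uw)$, and define
$$P=f_v(\partial_s)-s,\qquad \tilde P=g(\partial_s+\gamma(s))-s.$$

- The true model gives $PH=\partial_tH$. The candidate gives $\tilde PH=(\partial_u+b(t,u))H$ for some series $b$.
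- Iterated commutators of $\partial_t$ and $\partial_u+b$ are multiplication operators, so they commute. Hence $[A,B]H=0$ for any two iterated commutators $A,B$ of $P$ and $\tilde P$.
- The kernel $e^{xy}$ is totally positive, so no nonzero operator in $s$ alone annihilates $H$ (Lemma A.2). Thus $[A,B]=0$. This identity is in one variable and does not involve the graph.
- When $f_v$ and $g$ have degree at least three, these identities force $\gamma$ to be constant (Lemma A.3). When $f_v$ and $g$ are linear, as in the Gaussian case, they hold for every $\gamma$.

The last step has a finite algebraic certificate, which gives both the order $K$ and the polynomial stability. The full proof is in Appendix A.

## 4 Performance Analysis in the Finite Sample Setting

**Theorem 4.1.** *For every even $r\ge4$ there is a constant $C$ with the following property. Suppose that Assumption 2.4 holds, and let $\varepsilon,\tau\in(0,1)$. Given*
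$$n\ \ge\ (\Lambda/\varepsilon)^{C}\log(p/\tau)$$
*samples of $Y$, CuSP runs in time polynomial in $n$ and $p$. With probability at least $1-\tau$, it returns $\hat J$ with*
$$\max_{i,j}|\hat J_{ij}-J_{ij}|\le\varepsilon.$$
*If $|J_{ij}|>2\varepsilon$ on every edge, the pairs with $|\hat J_{ij}|>\varepsilon$ are then exactly the edges of $G$.*

The proof is in Appendix B.

**Remark 4.2.** The sample size must grow polynomially as the model approaches a Gaussian one. By Theorem 2.3(c), a Gaussian path on three vertices is confusable with a Gaussian triangle. Multiplying both densities by $\exp(-a\sum_ix_i^4)$ and renormalizing moves each by $O(a)$ in total variation. Distinguishing the two noisy models therefore takes $\Omega(1/a)$ samples.

**Remark 4.3.** The constants $K$ and $C$ come from a polynomial identity that can be found by a finite search for each $r$. We have not evaluated them, and we make no claim that the algorithm is practical as stated.

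## 5 Conclusion and Future Directions

**Conclusion.** Among sub-Gaussian auto-models, unknown additive noise makes the interactions ambiguous only near conditionally Gaussian vertices. When the potentials are polynomials of degree at least four, the whole graph can be recovered in polynomial time from logarithmically many samples.

**Future Directions.** Theorem 2.3 allows arbitrary potentials, whereas Theorem 4.1 needs polynomial ones. We do not know whether polynomial rates hold for nonparametric potentials. The optimal exponent of $1/\varepsilon$ is also open. Finally, it would be useful to classify the obstructions for heavier tails and for interactions that are not bilinear.

# Appendix

## A Theory: Proof of Theorem 3.1

In Appendices A and B, Assumption 2.4 is in force. The letter $C$ denotes constants that depend only on $r$ and on the orders of the moments involved. These orders will themselves depend only on $r$. Since $1/\alpha\ge\Lambda\ge2$, constant factors are absorbed into powers of $\Lambda$ or $1/\alpha$.

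### A.1 Moments and completeness

**Lemma A.1.** *For every fixed $q$ we have $\|X_i\|_q,\|\Theta_i\|_q,\|S_i\|_q\le\Lambda^C$. For every $c\in\mathbb R^p$, vertex $j$ and interval $I$,*
$$|c_j|\,\mathbb P(c\cdot X\in I)\le\Lambda^C|I|.$$

*Proof.* We may take $q>r$ even. Let $i$ attain $\mu=\max_i\|X_i\|_q$, which is finite, and let $m=\deg f_i\ge3$. Apply (2) with $\varphi=x_i^{q-m}$. The leading term of $f_i$ contributes at least $\mu^q/\Lambda$, and every other term has degree at most $q-1$. By Hölder's inequality and $\|\Theta_i\|_q\le\Lambda\mu$,
$$\mu^q/\Lambda\le(r\Lambda+\Lambda+q)\max(1,\mu)^{q-1}.$$
This gives the moment bounds.

For the last claim, apply (2) at $j$ with $\varphi(x)=|I\cap(-\infty,c\cdot x]|$. This function is at most $|I|$, and $\partial_j\varphi=c_j\mathbf 1\{c\cdot x\in I\}$ almost everywhere. ∎

**Lemma A.2.** *Suppose that $\max_j|J_{vj}|\ge\alpha$. For every fixed $D$, the matrix $B=(\mathbb E[X_v^i\Theta_v^l])_{0\le i,l\le D}$ is invertible and $\|B^{-1}\|\le\alpha^{-C}$.*

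*Proof.* Let $x_0<\dots<x_D$ have gaps at least $\sigma$, and let $y_0<\dots<y_D$ have gaps at least $\sigma'$. We first show that

$$\det(e^{x_iy_j})\ \ge\ e^{\sum_ix_iy_i}\big(1-e^{-\sigma\sigma'/2^D}\big)^{D(D+1)/2}.\tag{6}$$

The case $D=0$ is trivial. Translating $y$ multiplies both sides by the same factor, so assume $y_0=0$. Subtracting consecutive rows gives
$$\det(e^{x_iy_j})_{i,j=0}^D=y_1\cdots y_D\int_{x_0}^{x_1}\!\!\cdots\!\int_{x_{D-1}}^{x_D}\det(e^{z_iy_j})_{i,j=1}^D\,dz.$$
By induction the integrand is nonnegative. Restrict the integral to $z_i\in[x_i-\sigma/2,x_i]$, where the gaps of $z$ are at least $\sigma/2$. The induction hypothesis and the bound
$$y_i\int_{x_i-\sigma/2}^{x_i}e^{zy_i}dz\ge e^{x_iy_i}(1-e^{-\sigma\sigma'/2})$$
then give (6).

The law of $(X_v,\Theta_v)$ has the form $e^{xy}\psi_v(x)\,dx\,\chi(dy)$ for a positive measure $\chi$. Write $V(x)=\prod_{i<j}(x_j-x_i)$. Andréief's identity, applied twice, gives
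$$\det B=\int_{x_0<\dots<x_D}\int_{y_0<\dots<y_D}V(x)V(y)\det(e^{x_iy_j})\prod_i\psi_v(x_i)\,dx_i\,\chi(dy_i).$$

Take $D+1$ independent copies of $(X_v,\Theta_v)$ and sort each coordinate separately. By the rearrangement inequality, the sorted sample has density at most $((D+1)!)^2e^{\sum_i x_iy_i}$ with respect to the product measure above. By Lemma A.1, there is $\sigma=\alpha^C$ such that, with probability at least $1/2$, all gaps in both coordinates exceed $\sigma$.

The integrand is nonnegative everywhere. Restricting it to this event and using (6) gives $\det B\ge\alpha^{C}$, with a larger $C$. Cramer's rule and Lemma A.1 finish the proof. ∎

### A.2 An algebraic lemma

A *bracket* of operators $P,\tilde P$ is an expression $[P_1,[P_2,\dots[P_{k-1},P_k]\dots]]$ with $k\ge2$ and each $P_i\in\{P,\tilde P\}$. Write $\partial=d/ds$.

**Lemma A.3.** *Let $\mathbb F$ be a field of characteristic zero. Let $f,g\in\mathbb F[x]$ have degrees $m,\tilde m\ge3$, and let $\gamma\in\mathbb F[[s]]$. Put*
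$$P=f(\partial)-s,\qquad\tilde P=g(\partial+\gamma)-s.$$
*If any two brackets of $P,\tilde P$ commute, then $\gamma'=0$.*

*Proof.* Let $a,b$ be the leading coefficients of $f,g$. Put $A_1=[P,\tilde P]$ and $A_{k+1}=[P,A_k]$. For series $y,z$,
$$[y\partial^i,z\partial^j]=(iyz'-jzy')\partial^{i+j-1}+\text{lower order}.$$
Also $g(\partial+\gamma)-g(\partial)=\tilde mb\gamma\,\partial^{\tilde m-1}+\text{lower order}$. With $N=m+\tilde m-2$, it follows that

$$A_k=\tilde mb\,(ma)^k\,\gamma^{(k)}\,\partial^{N+(k-1)(m-1)}+\text{lower order}.\tag{7}$$

The terms $-s$ do not affect (7), since their contribution to $A_1$ has order at most $\max(m,\tilde m)-1<N$. Suppose that $\gamma'\ne0$.

*Case 1: $\gamma''=0$.* Then $\gamma'=\delta$ is a nonzero constant, and all operators are polynomials in $s$ and $\partial$. Filter them by total degree. The top part of a commutator is the Poisson bracket of the top parts, provided that bracket is nonzero.

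Let $\xi$ and $\zeta$ be the symbols of $\partial$ and $\partial+\delta s$. They are independent variables, and
$$\{\xi^i\zeta^j,\xi^k\zeta^l\}=\delta(il-jk)\,\xi^{i+k-1}\zeta^{j+l-1}.$$
The top parts of $P$ and $\tilde P$ are $a\xi^m$ and $b\zeta^{\tilde m}$. Those of $A_1$ and $A_2$ are therefore nonzero multiples of $\xi^{m-1}\zeta^{\tilde m-1}$ and $\xi^{2m-2}\zeta^{\tilde m-2}$. For this pair, $il-jk=-\tilde m(m-1)\ne0$. Hence $[A_1,A_2]\ne0$, a contradiction.

*Case 2: $\gamma''\ne0$.* The leading coefficients of $[A_1,[P,A_1]]=0$ and $[A_1,[\tilde P,A_1]]=0$ give
$$N\gamma'\gamma'''=(N+m-1)(\gamma'')^2=(N+\tilde m-1)(\gamma'')^2.$$
Thus $m=\tilde m$ and $2\gamma'\gamma'''=3(\gamma'')^2$. If $\gamma'$ vanished at $0$ to order $k\ge1$, the lowest terms would give $2k(k-1)=3k^2$, which is impossible. So $\gamma'(0)\ne0$, and the equation determines $\gamma'$ from its first two coefficients.

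The solutions are $\gamma'=\gamma'(0)(1-\omega s)^{-2}$, and here $\omega\ne0$. Therefore $\gamma=\gamma_*+\beta/(s-1/\omega)$ for constants $\gamma_*$ and $\beta\ne0$. Replacing $g(x)$ by $g(x+\gamma_*)$, we may assume $\gamma_*=0$.

All operators now have rational coefficients. Expand them at $s=\infty$ in the form $\sum_js^jq_j(\partial)$. For polynomials $y,z$,

$$[s^iy(\partial),s^jz(\partial)]=s^{i+j-1}(jy'z-iyz')(\partial)+O(s^{i+j-2}).\tag{8}$$

Put $d=g-f$. Then $\tilde P-P=d(\partial)+\beta s^{-1}g'(\partial)+O(s^{-2})$. Commuting with $-s$ differentiates each polynomial in $\partial$. Commuting with $f(\partial)$ kills the $s^0$ term and lowers every other power of $s$. Hence
$$A_k=d^{(k)}(\partial)+\beta s^{-1}g^{(k+1)}(\partial)+O(s^{-2}).$$

If $d''=0$, then (8) gives
$$[A_1,A_2]=\beta^2s^{-3}\big(g''g^{(4)}-(g''')^2\big)(\partial)+O(s^{-4}).$$
This is nonzero, because $yy''-(y')^2\ne0$ for the nonconstant polynomial $y=g''$.

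Otherwise let $k=\deg d\ge2$. Then $A_{k-1}=\lambda\partial+\lambda_0+O(s^{-1})$ with $\lambda\ne0$, and $A_k=\lambda+O(s^{-1})$. Since $\gamma^{(k)}\ne0$, equation (7) shows that $A_k\ne\lambda$. So $A_k-\lambda$ has a leading term $s^jq(\partial)$ with $j<0$ and $q\ne0$. By (8),
$$[A_{k-1},A_k]=\lambda j\,s^{j-1}q(\partial)+O(s^{j-2})\ne0.$$
Both possibilities contradict the hypothesis. ∎

**The certificate and the choice of $K$.** Fix degrees $m,\tilde m\in\{3,\dots,r-1\}$. Regard the coefficients of $f$, $g$ and $\gamma=\sum_l\gamma_ls^l$ as indeterminates over $\mathbb Q$. Each commutator $T$ of two brackets can be written as $\sum_{k,j}T_{kj}s^k\partial^j$, where each $T_{kj}$ is a polynomial in finitely many of these indeterminates. Let $\mathcal I$ be the ideal generated by all the $T_{kj}$, for all such $T$.

Let $\mathfrak p\supseteq\mathcal I$ be a prime ideal. Lemma A.3, applied over the fraction field of the quotient by $\mathfrak p$, shows that $ab\gamma_l\in\mathfrak p$ for every $l\ge1$. The radical of $\mathcal I$ is the intersection of these primes. Consequently there are identities

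$$(ab\,\gamma_l)^{N_0}=\sum_iq_{l,i}\,E_i\qquad(1\le l<2r).\tag{9}$$

Here the $q_{l,i}$ are polynomials, and the $E_i$ are finitely many of the generators.

Collect these generators over all pairs $(m,\tilde m)$. Choose $K\ge r$ so that $K\ge k+2r\ell$ whenever one of them is a coefficient $T_{kj}$ of a commutator with $\ell$ letters. This $K$ depends only on $r$.

### A.3 Proof of the theorem

Put $\gamma=\kappa_v'-\nu'$. The residual uses only the terms of $\Phi$ of degree at most $L$, so we may compute it from the right side of (4). Since $w_v=0$, this gives

$$\rho=\partial_v\Big[M^{-1}\big(g(\partial_v+\gamma(h_v))-h_v-w\cdot\nabla\big)M\Big].\tag{10}$$

The moment–cumulant formula gives $|\kappa_{v,k}|\le(k\Lambda)^k$, so $(\kappa_v,f_v,\theta)$ is a candidate. Its residual is zero by (3) and (10).

Now take any candidate with residual at most $\eta$. Define
$$H(s,t,u)=M(se_v+t\theta+uw),\qquad P=f_v(\partial_s)-s,\qquad\tilde P=g(\partial_s+\gamma)-s.$$
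For a power series $R$, let $\|R\|_k$ be its largest coefficient in absolute value among terms of total degree at most $k$. Lemma A.1 and the bounds $\|\theta\|_1,\|w\|_1\le\Lambda$ give $\|H\|_k\le\Lambda^C$ for every fixed $k$. The same holds for $H^{-1}$, since $H(0)=1$. It therefore holds for
$$b(t,u)=\big[H^{-1}(\tilde P-\partial_u)H\big]_{s=0}.$$

Put $Q=\partial_t$ and $\tilde Q=\partial_u+b$. Let $\bar\rho(s,t,u)=\rho(se_v+t\theta+uw)$. The same $\ell_1$ bounds give $\|\bar\rho\|_K\le\Lambda^K\eta$. By (10), $\tilde PH-\tilde QH=H\int_0^s\bar\rho\,ds$. Together with (3), this yields

$$PH=QH,\qquad\|\tilde PH-\tilde QH\|_K\le\Lambda^C\eta.\tag{11}$$

The operators $P,\tilde P$ act on $s$, while $Q,\tilde Q$ act on $(t,u)$. Each of the former thus commutes with each of the latter. All four have order less than $r$, and their coefficients up to any fixed degree are at most $\Lambda^C$. Applying (11) one letter at a time, we obtain
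$$\|P_1P_2\cdots P_\ell H-Q_\ell\cdots Q_2Q_1H\|_{K-r\ell}\le\Lambda^C\eta$$
for every word with $r\ell\le K$. Here $Q_i$ is $Q$ or $\tilde Q$ according as $P_i$ is $P$ or $\tilde P$.

Reversing all words in an iterated commutator changes at most its sign. Every bracket of $Q,\tilde Q$ is multiplication by a series, so any two such brackets commute. Hence, if $T$ is a commutator of two brackets of $P,\tilde P$ with $\ell$ letters in all,

$$\|TH\|_{K-r\ell}\le\Lambda^C\eta.\tag{12}$$

Write $T=\sum_ks^kT_k(\partial_s)$, where $\deg T_k\le D:=r\ell$. The coefficient of $s^kt^l/l!$ in $TH$ at $u=0$ is
$$\mathbb E\big[T_k(X_v)\Theta_v^l\big]+\sum_{j<k}\frac{\mathbb E\big[T_j(X_v)X_v^{k-j}\Theta_v^l\big]}{(k-j)!}.$$
Use this for $l=0,\dots,D$ and induct on $k$. By (12) and Lemmas A.1 and A.2, the coefficients of $T_k$ are at most $\alpha^{-C}\eta$ in absolute value, as long as $k+2r\ell\le K$.

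By the choice of $K$, every generator in (9) therefore satisfies $|E_i|\le\alpha^{-C}\eta$. The $q_{l,i}$ are fixed polynomials in numbers of size at most $\Lambda^C$. The leading coefficients of $f_v$ and $g$ are at least $1/\Lambda$. So (9) gives
$$|\gamma_l|\le\alpha^{-C}\eta^{1/N_0}\qquad(1\le l<2r).$$
Since $l!\,\gamma_l=\kappa_{v,l+1}-\nu_{l+1}$, the theorem follows. ∎

## B Sample Complexity Result: Proof of Theorem 4.1

**Step 1.** There are at most $(p+1)^L$ monomials in $Y$ of degree at most $L$. Each has variance at most $\Lambda^C$, by Lemma A.1 and Assumption 2.4. By Chebyshev's and Hoeffding's inequalities, the median of means estimates all their expectations to within $\Lambda^C\sqrt{\log(p/\tau)/n}$, with probability at least $1-\tau$.

Cumulants are fixed polynomials in moments. So for $n\ge\Lambda^C\eta^{-4}\log(p/\tau)$, every estimated cumulant has error at most $\eta^2$. We work on this event.

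**Step 2.** Each $\partial^\beta\rho(0)$ is a polynomial of bounded degree and length in the cumulants, $\nu$ and $g$, plus the term $-\sum_jw_j\partial^\beta\partial_v\partial_jF(0)$. Since $\|w\|_1\le\Lambda$, changing the cumulants and the $\nu_k$ by at most $\eta^2$ changes the residual by at most $\Lambda^C\eta^2$. This is at most $\eta$ when $C_2$ is large. Two consequences follow.

- Rounding each $\kappa_{v,k}$ toward zero on the grid gives an accepted $\nu$.
- Every accepted $\nu$ belongs to a candidate with population residual at most $2\eta$.

Choose $C_2$ so large that also $\alpha^{-C}(2\eta)^{1/C}\le\alpha/2$, with the constant of Theorem 3.1. If $\max_j|J_{vj}|\ge\alpha$, that theorem shows that $v$ is not weak. Therefore:

1. If $v$ is weak, then $|J_{vj}|<\alpha$ for all $j$.
2. If $v$ is not weak, then $|\hat\kappa_{v,k}-\kappa_{v,k}|\le\alpha+\eta^2\le2\alpha$ for $k\le2r$, because the rounded truth is accepted.

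**Step 3.** The rows of weak vertices have error less than $\alpha\le\varepsilon$. Let $v$ be a vertex that is not weak.

The program (5) uses the moments $\mathbb EX_v^k$ for $k\le2r-2$, the moments $\mathbb E[X_v^kX_j]$ for $k<r$, and the moments $\mathbb E[X_iX_j]$. Noise changes neither means nor mixed cumulants. So all these moments are estimated to within $\Lambda^C\alpha$, except $\mathbb EX_j^2$ for weak $j$. That moment has error at most $\Lambda^C$. It appears only for $\varphi=x_j$, where it is multiplied by $w_j$, and $|w_j|\le\alpha$. The objective of (5) is therefore within $\Lambda^C\alpha$ of its population value, uniformly on the feasible set.

The pair $(f_v,\theta)$ is feasible, by item 1 and the symmetry of $J$. Its population objective is zero by (2). Hence the minimizer $(g,w)$ has population objective at most $\Lambda^C\alpha$. Put
$$W=(g-f_v)(X_v)-(w-\theta)\cdot X.$$
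By (2), $|\mathbb E[W\varphi(X)]|\le\Lambda^C\alpha$ for every test function $\varphi$ in (5). Moreover, $W$ is a combination of these test functions whose coefficients have $\ell_1$ norm at most $2(r+1)\Lambda$. Thus $\mathbb EW^2\le\Lambda^C\alpha$.

Finally, apply (2) at a vertex $j\ne v$:
$$|w_j-J_{vj}|=|\mathbb E[\partial_jW]|=|\mathbb E[S_jW]|\le\Lambda^C\sqrt\alpha.$$
This constant $C$ does not depend on $C_1$ or $C_2$, so the bound is at most $\varepsilon$ when $C_1$ is large.

**Cost.** The sample size in Step 1 is at most $(\Lambda/\varepsilon)^C\log(p/\tau)$. Each grid has at most $(\Lambda/\varepsilon)^C$ points. Each linear program has $O(p)$ variables and $O(p^K)$ constraints. ∎

## C Identifiability Result: Proof of Theorem 2.3

We use the following consequence of Hadamard's factorization theorem.

**Fact 2.** *If the quotient of two nonzero entire functions of order at most two has neither zeros nor poles, it is the exponential of a polynomial of degree at most two.*

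Sub-Gaussianity makes $M$ and $\tilde M$ entire of order at most two.

**Lemma C.1.** *Let $v$ be a non-isolated vertex, and let $f:\mathbb R\to\mathbb C$ be measurable with at most exponential growth. If $\mathbb E[f(X_v)e^{it\cdot X_{-v}}]=0$ for all real $t$, then $f(X_v)=0$ almost surely.*

*Proof.* By Fourier uniqueness, $\mathbb E[f(X_v)\mid X_{-v}]=0$. The variable $\Theta_v$ has a density. Hence $\int f(x)\psi_v(x)e^{xy}dx$ converges absolutely and vanishes for all $y$ in a set of positive Lebesgue measure. This Laplace transform is analytic in an open vertical strip in which its zeros accumulate. So it vanishes identically, and $f\psi_v=0$ almost everywhere. ∎

Suppose that $X+Z$ and $\tilde X+\tilde Z$ have the same law.

**Step 1: Reduction to a Gaussian factor** (following [18]). Put $M_j(z)=M(ze_j)$, and define $\tilde M_j$ likewise. Characteristic functions do not vanish near the origin. Dividing the characteristic function of $Y$ by the product of its marginal ones therefore cancels the noise there. By analytic continuation,

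$$\tilde M(h)=M(h)\prod_jR_j(h_j),\qquad R_j=\tilde M_j/M_j.\tag{13}$$

If $v$ were isolated in $\tilde X$, then (13) would make $X_v$ independent of $X_{-v}$. This contradicts Lemma C.1 with $f(x)=x-\mathbb EX_v$. So the lemma applies to both models.

If $R_v$ had a pole at $\zeta$, then (13) would force $M$ to vanish on the hyperplane $h_v=\zeta$. This contradicts Lemma C.1 with $f(x)=e^{\zeta x}$. A zero of $R_v$ gives the same contradiction for $\tilde M$. Fact 2 now yields (1), with real coefficients because $R_v$ is positive on the real line.

Translating $\tilde X$ changes neither $\tilde J$ nor its set of Gaussian vertices. We assume $c=0$ from now on.

**Step 2: If $\Delta_v>0$, then $v$ is Gaussian in $\tilde X$.** Choose $\sigma>\max_j|\Delta_j|$. Add to $X$ independent centered Gaussians, of variance $\Delta_v$ at $v$ and $\sigma+\Delta_j$ at each $j\ne v$. Add to $\tilde X$ independent centered Gaussians of variance $\sigma$ at each $j\ne v$, and nothing at $v$. By (1), the two resulting vectors have the same law.

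Let $\phi_a$ be the $\mathcal N(0,a)$ density. The first vector has density
$$q(x,y)=\mathbb E\Big[\phi_{\Delta_v}(x-X_v)\prod_{j\ne v}\phi_{\sigma+\Delta_j}(y_j-X_j)\Big].$$
For each real $y$, this is an entire function of $x$ of order at most two.

Write the law of $(\tilde X_v,\tilde X_{-v})$ as $\tilde\psi_v(x)e^{x\tilde\theta\cdot\xi}\,dx\,\chi(d\xi)$. The measure $e^{x_0\tilde\theta\cdot\xi}\chi(d\xi)$ is finite for some real $x_0$. Therefore
$$\mathcal L(z)=\int e^{z\cdot\xi-|\xi|^2/(2\sigma)}\chi(d\xi)$$
is entire of order at most two, and it is positive for real $z$. Comparing the two densities gives, almost everywhere and up to a constant factor,

$$\tilde\psi_v(x)=\frac{e^{|y|^2/(2\sigma)}\,q(x,y)}{\mathcal L(x\tilde\theta+y/\sigma)}.\tag{14}$$

The right side is continuous in real $(x,y)$, so it does not depend on $y$. It thus defines a single meromorphic extension of $\tilde\psi_v$.

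A pole at $\zeta$ would make $\mathcal L$ vanish on $\zeta\tilde\theta+\mathbb R^{p-1}$, and hence identically. A zero at $\zeta$ would give $q(\zeta,y)=0$ for all real $y$. Taking the Fourier transform in $y$ would then contradict Lemma C.1 for the bounded, nowhere vanishing function $f(x)=\phi_{\Delta_v}(\zeta-x)$.

By Fact 2, $\tilde\psi_v$ is the exponential of a quadratic polynomial, so $v$ is Gaussian in $\tilde X$. By symmetry, $\Delta_v<0$ implies that $v$ is Gaussian in $X$.

**Step 3: Proof of (a).** Suppose that $\Delta_v\ne0$ and that $v$ is not Gaussian in $X$. We must find a Gaussian neighbor of $v$. By Step 2, $\Delta_v>0$ and $\tilde\psi_v(x)\propto e^{-kx^2/2+bx}$, where $k>0$ by integrability.

Put $\ell=ke_v-\tilde\theta$. Gaussian integration by parts gives $\ell\cdot\nabla\log\tilde M(h)=b+h_v$ for real $h$. By (1),
$$\ell\cdot\nabla\log M(h)=b+a\cdot h,\qquad a=e_v-(\Delta_j\ell_j)_{j}.$$
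Integrating along $\ell$ gives $M(h+t\ell)=M(t\ell)M(h)e^{ta\cdot h}$. Equivalently, $\pi(x-ta)\propto e^{t\ell\cdot x}\pi(x)$ for every real $t$. Put $\lambda=\ell+Ja$. Comparing the factors in each coordinate, we get
$$\psi_j(x-ta_j)\ \propto\ e^{t\lambda_jx}\psi_j(x)\quad\text{almost everywhere, for all }j\text{ and }t.$$

If $a_j=0$, this forces $\lambda_j=0$. If $a_j\ne0$, the locally integrable function $\psi_j(x)e^{\lambda_jx^2/(2a_j)}$ is proportional to each of its translates. The proportionality factor is continuous and multiplicative in the shift, so this function is a multiple of an exponential. In that case $j$ is Gaussian.

Since $v$ is not Gaussian, $a_v=0$. Hence
$$0=\lambda_v=k+\sum_jJ_{vj}a_j.$$
As $k>0$, some neighbor $j$ of $v$ has $a_j\ne0$, and this neighbor is Gaussian.

**Step 4: Proof of (b).** By (a), $\Delta$ vanishes on $A=N[v]$. Let $B$ be the complement of $A$. By (1) and Fourier uniqueness, every bounded measurable $\varphi$ satisfies
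$$\mathbb E\big[\varphi(\tilde X_A)e^{it\cdot\tilde X_B}\big]=e^{-\sum_{j\in B}\Delta_jt_j^2/2}\ \mathbb E\big[\varphi(X_A)e^{it\cdot X_B}\big].$$
For bounded $f$ and real $u$, take
$$\varphi(x_A)=\Big(f(x_v)-\mathbb E\big[f(X_v)\mid X_{N(v)}=x_{N(v)}\big]\Big)e^{iu\cdot x_{N(v)}}.$$
The right side of the previous identity then vanishes, by the Markov property of $X$.

It follows that the conditional density of $\tilde X_v$ given $\tilde X_{-v}$ is proportional to $\psi_v(x)e^{x\theta\cdot\tilde X}$. It is also proportional to $\tilde\psi_v(x)e^{x\tilde\theta\cdot\tilde X}$. So $(\theta-\tilde\theta)\cdot\tilde X$ is almost surely constant. Since $\tilde X$ has a density, $\tilde\theta=\theta$.

**Step 5: Proof of (c).** Let $\psi_v(x)\propto e^{-kx^2/2+bx}$. Obtain $\tilde X$ by adding an independent $\mathcal N(0,\delta)$ variable to $X_v$. Then $\tilde X$ is sub-Gaussian, and it equals $X$ plus noise. With $y=b+\theta\cdot x$, the convolution replaces the factor $\exp(-kx_v^2/2+x_vy)$ of the density by a constant multiple of
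$$\exp\Big(\frac{-kx_v^2/2+x_vy+\delta y^2/2}{1+k\delta}\Big).$$
Expanding $y^2$ shows that $\tilde X$ is an auto-model with the stated interactions. Since $v$ is not isolated, $\tilde J\ne J$.

Parts (b) and (c) together give the equivalence in the theorem. ∎
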